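# THE PRICE OF EVICTION: LOWER BOUNDS AND SHARPER CERTIFICATES FOR A FIXED POOL OF FROZEN EXPERTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecaster that freezes one expert per regime eventually runs out of slots, and an expert it deletes is gone unless that regime returns. With $k$ slots, how much worse is its coverage of the past than that of the best $k$ regimes chosen in hindsight? A recent covering analysis certifies a factor of 8. The best deterministic factor we know from online clustering is 6, and the known obstruction is 2. We narrow this interval from both sides, for deterministic policies with an exact distance oracle.

When arrivals can be compared only with stored regimes, we achieve $3+\sqrt5\approx5.24$ in every metric space. We also prove that no such policy beats 4 in general as $k\to\infty$. The hard regimes are translates of one law in dimension $O(k)$, under $W_2$ with the $\ell_1$ ground norm. With the Euclidean ground norm the same construction gives $\sqrt6$. In general metrics, if the optimal radius is known in advance within a factor of two, the optimal ratio as $k\to\infty$ is exactly 4, and it is attained by never evicting. When distances to all past regimes remain available, we achieve $2+2\sqrt2\approx4.83$ and prove an asymptotic lower bound of $1+\sqrt5$ for general metrics. Without advance knowledge of the radius, the exact constants remain open.

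## 1 INTRODUCTION

Freezing prevents forgetting only while there is room to keep what was frozen. Once the pool is full, a new expert displaces an old one, and the displaced regime must be served by an expert trained for something else. The decision cannot be undone later, because the training data have passed.

*The Price of Not Forgetting* (Anonymous, 2027) treats this as a covering problem in Wasserstein space. Its Theorem 6 applies the doubling algorithm of Charikar et al. (2004). With $k$ retained experts, every past regime stays within $8r_t^\star(k)$ of one of them, where $r_t^\star(k)$ is the optimal radius in hindsight. The theorem has no accompanying lower bound, so it does not say how much of the 8 is due to eviction and how much to the chosen procedure.

One might hope for the answer 2. Offline greedy covering achieves 2, and streaming algorithms approach it by storing a large multiple of $k$ candidates. Here, however, every candidate that might later serve forecasts needs its own expert. We show that with only $k$ experts the factor 2 is out of reach, even for a policy that remembers every distance.

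Our contributions, all for deterministic policies with exact distances, are:

- **A lower bound of 4** (Theorem 1). It applies, for large $k$, to policies that compare arrivals only with stored regimes, and it tolerates a small constant fraction of extra experts. It holds for $W_2$ over $\ell_1$ and becomes $\sqrt6$ for Euclidean $W_2$.
- **An exact constant under a promise** (Corollary 1). For these policies, in general metrics and as $k\to\infty$, the optimal ratio is 4 when the optimal radius is known within a factor of two.
- **A lower bound that side memory cannot remove** (Theorem 2). In general metrics and for large $k$, access to all past distances still does not beat $1+\sqrt5$.
- **Two sharper certificates** (Theorems 3–4). In every metric space and for every $k$, the factor 8 can be replaced by $3+\sqrt5$ with the same resources, and by $2+2\sqrt2$ with access to all past distances.

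## 2 RELATED WORK

**Incremental covering.** Farthest-first traversal (Gonzalez, 1985) gives factor 2 offline, simultaneously for all $k$. Kozma (2026) shows that nested solutions cannot do better, even with unlimited computation. The doubling algorithm gives 8 online (Charikar et al., 2004). The lower bounds in that paper concern clusters that stay together once merged. They do not apply here, since past regimes may be rerouted freely.

The closest upper bound is due to Forster and Skarlatos (2025, Theorem 1.4). They combine doubling with a farthest-first ordering of the current centers and obtain a deterministic factor 6 with one center change per insertion. Our Theorem 3 builds on that combination.

**Streaming with extra points.** Guha (2009) and McCutchen and Khuller (2008) obtain $2+\varepsilon$ with $O((k/\varepsilon)\log(1/\varepsilon))$ stored points. Guha also shows that beating 2 requires linear space. We know of no earlier lower bound above 2 for our problem.

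**Distance-oracle lower bounds.** The model in which only stored points can be compared is that of Guha (2009) and Cohen-Addad et al. (2016). Altering distances that the algorithm never saw is a standard technique there, as is the use of far-apart copies. Giliberti et al. (2026) use both to establish a threshold of 4 for sliding windows. Their obstruction comes from points expiring. Our streams have no expirations, and the obstruction comes from the capacity.

## 3 METHOD

Section 3.1 defines eviction policies. Sections 3.2–3.3 state the lower bounds and Section 3.4 the upper certificates. The appendices contain all proofs.

### 3.1 PROBLEM SETUP

Regimes $x_1,x_2,\dots$ arrive from a metric space with distance $d$. In the forecasting application they are laws and $d=W_2$. Let $\mathcal M_t=\{x_1,\dots,x_t\}$. A *policy of capacity $K$* maintains a set of *residents*

$$S_0=\varnothing,\qquad S_t\subseteq S_{t-1}\cup\{x_t\},\qquad |S_t|\le K.$$

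Its radius and the hindsight optimum are

$$R_t=\max_{x\in\mathcal M_t}d(x,S_t),\qquad r_t^\star(k)=\min_{S\subseteq\mathcal M_t,\;1\le|S|\le k}\ \max_{x\in\mathcal M_t}d(x,S).$$

The policy is *$\rho$-competitive* if $R_t\le\rho\,r_t^\star(k)$ at every time on every stream. The benchmark is that of Anonymous (2027), with centers chosen among the observed regimes.

If every expert is within $C\bar\epsilon$ of its own regime, then the worst-regime error of nearest-center routing is within $C\bar\epsilon$ of $R_t$, by the triangle inequality. Bounds on $R_t$ therefore translate into bounds on forecast error in both directions.

Policies are deterministic and see regimes only through exact distances. They may remember every answer and use unlimited computation. We distinguish two kinds.

- A *record policy* learns $d(x_t,y)$ only for $y\in S_{t-1}$. The doubling procedure is of this kind.
- An *archive policy* learns $d(x_t,y)$ for every $y\in\mathcal M_{t-1}$. It keeps descriptors of past regimes, but only $K$ experts.

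Throughout, $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=\varphi+1$.

### 3.2 A LOWER BOUND FOR RECORD POLICIES

**Theorem 1 (Record lower bound).** *Let $p\in\{1,2\}$, $\rho_1=4$ and $\rho_2=\sqrt6$. Fix an integer $J\ge1$, put $Q=J+2$, and suppose*

$$k\ge48Q^4,\qquad k\le K\le\Big(1+\frac1{16Q^3}\Big)k.$$

*For every record policy of capacity $K$, there is a finite stream at whose last time $T$*

$$R_T\ \ge\ \rho_p\,2^{-1/J}\,r_T^\star(k)>0.$$

*The stream consists of distinct translates of one law in dimension at most $5k$, and $d$ is $W_2$ for the $\ell_p$ ground norm. For $p=1$ the stream also satisfies $1/2\le r_T^\star(k)\le1$.*

Thus $\rho_p-\varepsilon$ is unattainable once $k\ge C\varepsilon^{-4}$, even with $c\varepsilon^3k$ extra experts, for absolute constants $c,C>0$.

The proof repeatedly offers each resident a more remote neighbor. The policy cannot swap the resident for this neighbor, because the neighbor it discarded one round earlier might lie in the opposite direction. Each refusal therefore forces the next one, at a slightly larger scale. At the end, the discarded neighbors turn out to form a few tight clusters that contain no expert.

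**Corollary 1 (Exact ratio under a promise).** *Suppose a record policy of capacity $k$ is given $L>0$, is promised that $L\le r_T^\star(k)\le2L$ at the end of the stream, and is judged only at that time. Over general metric spaces, the optimal ratio is at most 4 for every $k$ and tends to 4 as $k\to\infty$. A policy that never evicts attains 4.*

### 3.3 A LOWER BOUND WITH ALL DISTANCES KNOWN

Theorem 1 exploits distances that the policy never sees. The next result shows that a loss remains when nothing about the past is hidden.

**Theorem 2 (Archive lower bound).** *For every integer $J\ge1$ there is $k_0$ with the following property. For every $k\ge k_0$ and every archive policy of capacity $k$, there is a finite stream of distinct points of a metric space at whose last time*

$$R_T\ \ge\ (1+\sqrt5)\,\varphi^{-1/J}\,r_T^\star(k)>0.$$

*The stream can be realized by translates of one law under $W_2$ with the $\ell_\infty$ ground norm.*

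### 3.4 TWO UPPER CERTIFICATES

**Theorem 3 (Record certificate).** *For every $k\ge1$, there is a record policy of capacity $k$ that is $(3+\sqrt5)$-competitive in every metric space.*

The policy evicts in reverse farthest-first order while the scale grows by a factor $\varphi$. It then jumps to a coarser net, which it keeps while the scale grows by another factor $\varphi$.

**Theorem 4 (Archive certificate).** *For every $k\ge1$, there is an archive policy of capacity $k$ that is $(2+2\sqrt2)$-competitive in every metric space.*

Here two covers share the same $k$ slots. Recent regimes are covered by residents. Older regimes are covered by *anchors*, which need only be near a resident. An anchor is given its own slot only when it is far from all residents of the first cover. In that case it also enlarges the packing that bounds the optimum from below.

## 4 CONSEQUENCES FOR THE STREAMING CERTIFICATE

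Theorem 3 improves Theorem 6 of Anonymous (2027) to

$$\mathrm{err}_{\mathrm{online},t}\le(3+\sqrt5)\,r_t^\star(k)+C\bar\epsilon,$$

with the same oracle, $k$ experts and $O(k)$ center records. By Theorem 1, no deterministic procedure with $k$ stored regimes and an analysis valid in all metrics can lower the coefficient below 4 for all $k$. Table 1 collects the bounds.

Table 1: Deterministic competitive ratios with capacity $k$. Lower bounds are limits as $k\to\infty$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Previously known, general metrics | $2$ | $6$ |
| Record, general metrics | $4$ | $3+\sqrt5\approx5.24$ |
| Record, Euclidean $W_2$ | $\sqrt6\approx2.45$ | $3+\sqrt5$ |
| Archive, general metrics | $1+\sqrt5\approx3.24$ | $2+2\sqrt2\approx4.83$ |
| Record, general metrics, radius known within 2 | $4$ | $4$ |

Both policies can be run with at most one swap per arrival. Maintain a superset of $S_t$, add $x_t$ whenever $x_t\in S_t$, and remove one point outside $S_t$ only when the size exceeds $k$. Both theorems therefore also improve the approximation factor 6 of Forster and Skarlatos (2025) for insertions with worst-case recourse one.

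## 5 LIMITATIONS

We do not determine the optimal constant without the promise of Corollary 1. The lower bounds concern deterministic policies, require large $k$, and use dimensions that grow with $k$. For the Euclidean ground norm we prove only $\sqrt6$ for record policies, and nothing new from below for archive policies.

The model excludes synthesizing an expert for a law that was never observed, for example by averaging two experts. Theorem 4 may keep a descriptor for every past regime. All results assume exact distances.

## 6 CONCLUSION

For deterministic policies that store $k$ regimes and compare only against them, the best constant valid for all metrics and all $k$ lies between 4 and $3+\sqrt5$. The factor 4 is already forced when the right scale is known within a factor of two, and in that case it is optimal. The main open question is whether tracking the scale over a longer range forces anything more.

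## A NOTATION AND STANDARD FACTS

A set is *$\delta$-separated* if its pairwise distances are strictly greater than $\delta$. We put $d(x,\varnothing)=\infty$.

**Packing.** Call $\delta$ *certified* at time $t$ if $\mathcal M_t$ contains $k+1$ points with pairwise distances at least $\delta$. Two of them share a nearest center in any $k$-center solution, so

$$r_t^\star(k)\ge\delta/2.\tag{1}$$

A certified value stays certified. Since $\mathcal M_t$ is finite, a limit of certified values is certified.

**Farthest-first order.** Order a finite nonempty set $C$ by starting anywhere and repeatedly taking a point farthest from those already taken. Let $g(c)$ be the distance from $c$ to its predecessors, with $g=\infty$ for the first point. The values of $g$ do not increase along the order. Hence the sets

$$C(\delta)=\{c\in C:g(c)>\delta\}$$

are prefixes that shrink as $\delta$ grows. Each $C(\delta)$ is $\delta$-separated, and every point of $C$ is within $\delta$ of it.

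**Translations.** Fix a ground norm and a law $\nu_0$ with finite second moment. The $W_2$ distance between the translates of $\nu_0$ by $u$ and by $v$ is $\|u-v\|$. The translation coupling gives one inequality. Jensen's inequality applied to the difference of means gives the other. It therefore suffices to construct streams of vectors.

## B PROOF OF THEOREM 1 AND COROLLARY 1

Fix the policy. Note that $\rho_p=(2+2^p)^{1/p}$. Say that two points *meet* if one is resident when the other arrives. The policy behaves identically on two streams that have the same distances between all points that meet.

Every finished stream below has distinct points and more than $k$ of them, so $r_T^\star(k)>0$. Suppose, for a contradiction, that none of these streams has the ratio claimed in the theorem.

**Step 1 (the reference stream).** Use $M=2Q$ blocks, each with $m=\lfloor(k-Q)/M\rfloor$ rows. Put $N=Mm$ and $s=K-N$. Then $k-3Q<N\le k-Q$, and in particular $N>k/2$. Moreover,

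$$Q\le s<\frac{k}{16Q^3}+3Q\le\frac{k}{8Q^3}<\frac{N}{4Q^3}.\tag{2}$$

The vectors $u_b,e_\omega,f_\omega,g_{b,a},v_l$ below are distinct standard basis vectors. Block $b$ has origin $o_b=10u_b$. The *offset* of a point $x$ in that block is $\hat x=x-o_b$.

Set $\tau_j=2^{j/J}$ for $0\le j\le J$, and $\alpha=(1-2^{-p})^{1/p}$. Row $\omega$ has $Q$ points, a *head* $h$ and points $z_0,\dots,z_J$, with offsets

$$\hat h=e_\omega,\qquad \hat z_0=\alpha e_\omega+\tfrac12f_\omega,\qquad \hat z_j=e_\omega+\tau_jf_\omega\quad(1\le j\le J).$$

Both $\hat h$ and $\hat z_0$ have norm 1. For two points of one block whose offsets have disjoint supports,

$$d(x,y)^p=\|\hat x\|^p+\|\hat y\|^p.\tag{3}$$

Between different blocks, the right side gains $2\cdot10^p$.

Round 0 presents $h$ and $z_0$ for every row. By (3), the oracle's answers in this round do not depend on which of the two is presented first. We may therefore name them at the end of the round. If exactly one is resident, we call it $h$. For $j\ge1$, round $j$ presents $z_j$ for every row.

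A row is *clean after round $j$* if $h$ is its only resident at the end of each of the rounds $0,\dots,j$.

**Step 2 (finishing after round $j$).** Let $c_\omega$ have offset $e_\omega+(\tau_j/2)f_\omega$. It is within $\tau_j/2$ of $h,z_0,\dots,z_j$. Only $z_0$ needs checking. For $p=1$ its distance is $\frac12+\frac{\tau_j-1}2$. For $p=2$ the claim is $(1-\alpha)^2\le(2\tau_j-1)/4$, which holds because $\alpha=\sqrt3/2$ and $\tau_j\ge1$.

To *finish against row $\omega$*, append $c_{\omega'}$ for every other row $\omega'$ and stop. These $N-1$ points, together with all points of row $\omega$, are at most $N-1+Q\le k$ centers. Hence

$$r_T^\star(k)\le\tau_j/2.\tag{4}$$

Every point outside row $\omega$, including the appended ones, has an offset of norm at least 1. By (3), its distance from the point $z_i$ of row $\omega$ is at least

$$(1+\|\hat z_i\|^p)^{1/p}\ \ge\ \rho_p\tau_i/2.\tag{5}$$

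For $i\ge1$, this inequality follows from $\tau_i\le2$. For $i=0$, it reads $2^{1/p}\ge\rho_p/2$, which holds for both values of $p$.

**Step 3 (what the policy must keep).** We claim that at the end of round $j$:

(a) every row has a resident;

(b) if $j\ge1$, every row that was clean after round $j-1$ still has its head resident.

If (a) fails for a row, finish against it. Equations (4) and (5), applied to $z_j$, give ratio at least $\rho_p$.

Suppose (b) fails for row $\omega$. Since the row was clean, $z_{j-1}$ met no point of its own row other than $h$. Replace $z_{j-1}$ by the point $z'$ obtained by negating its $f_\omega$-coordinate. This preserves its distance to $h$ and to all other rows, so the policy behaves exactly as before.

Now finish against $\omega$. Equation (4) still holds, because every point of this row is its own center. Equation (5) holds for $z'$ with $i=j-1$. The only possible resident in the row is $z_j$, and:

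- for $j\ge2$, $d(z',z_j)=\tau_{j-1}+\tau_j\ge2\tau_{j-1}$;
- for $j=1$ and $p=1$, $d(z',z_1)=1+\tau_1\ge2$;
- for $j=1$ and $p=2$, $d(z',z_1)\ge\frac12+\tau_1\ge\frac32$.

In each case $d(z',z_j)\ge\rho_p\tau_{j-1}/2$. The ratio is therefore at least $\rho_p\tau_{j-1}/\tau_j=\rho_p2^{-1/J}$, a contradiction. This proves the claim.

By (a), at most $s$ rows have two or more residents at the end of any round. By (a), (b) and the naming rule, a row that stops being clean in a round has at least two residents at the end of that round. So at most $(J+1)s=(Q-1)s$ rows are not clean after round $J$.

From now on, *clean* means clean after round $J$. The heads of clean rows are resident throughout rounds $1,\dots,J$. During those rounds, the number of other residents is therefore at most

$$K-\big(N-(Q-1)s\big)=Qs.\tag{6}$$

**Step 4 (aligning the discarded points).** Call the points $z_1,\dots,z_J$ of clean rows *tails*. In order of arrival, give each tail a color $a\in\{0,\dots,Qs\}$ different from the colors of all tails resident when it arrives. This is possible by (6). For a tail of round $j$, row $\omega$, block $b$ and color $a$, change the offset to

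$$e_\omega+\tau_jg_{b,a}.$$

We check that the policy's behavior is unchanged. Offset norms are preserved. Within its own row, a tail meets only the head, and that distance is still $\tau_j$. Points of different rows that meet still have disjointly supported offsets, because tails that meet have different colors. So (3) gives the same answers as before.

The modified stream has a small cover. Choose any block to be *exceptional*. For each other block $b$, append the point $o_b$ and all points $o_b+\tau_jg_{b,a}$ with $1\le j\le J$ and $0\le a\le Qs$. These cover the clean rows of that block with radius 1. Their total number is at most

$$2Q\big(1+J(Qs+1)\big)\le2Q^2(Q-1)s.$$

Use as further centers all $Qm=N/2$ points of the exceptional block, and the at most $Q(Q-1)s$ points of rows that are not clean. Altogether, radius 1 is achieved with at most

$$B=N/2+Q(Q-1)(2Q+1)s$$

centers. By (2), $Qs+Q(Q-1)(2Q+1)s=(2Q^3-Q^2)s<N/2$. Equivalently,

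$$B+s<N-(Q-1)s.\tag{7}$$

**Step 5 (removing the slots).** After round $J$ of the modified stream, present $k-B$ outliers $10v_l$. Then choose an exceptional block, append the points from Step 4, and stop. Whichever block is chosen, $r_T^\star(k)\le1$.

If some outlier is not resident after the last outlier arrives, then $R_T\ge10$, a contradiction.

Otherwise, at that moment the blocks contain at most $K-k+B\le s+B$ residents. By (7), some clean row has none. Make its block exceptional, so that nothing more is presented there. All tails were evicted by the end of round $J$. Hence every resident of this block has an offset of norm at least 1, with support disjoint from that of the empty row's last tail. By (3), that tail is at distance at least

$$(1+2^p+1)^{1/p}=\rho_p$$

from these residents. It is at distance at least 10 from everything outside the block. So $R_T\ge\rho_p\ge\rho_p\,r_T^\star(k)$, the final contradiction.

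The number of coordinates is at most $M+2N+M(Qs+1)+k\le5k$. Every finished stream has $r_T^\star(k)\le1$. For $p=1$, the $2N>k$ points of round 0 have pairwise distances at least 1, so (1) gives $r_T^\star(k)\ge1/2$. □

**Proof of Corollary 1.** Store an arrival exactly when it is more than $4L$ from all residents. If this rule ever called for $k+1$ residents, (1) would give $r_T^\star(k)>2L$, contrary to the promise. So no eviction is needed, and $R_T\le4L\le4r_T^\star(k)$. For the lower bound, take Theorem 1 with $p=1$ and $K=k$, scale its stream by $2L$, and let $J\to\infty$. □

## C PROOF OF THEOREM 2

Fix the policy, and again suppose that no stream has the claimed ratio.

**Step 1 (parameters).** Put

$$G=(1+4J)^J,\quad n=4J(J+1)G,\quad m=4Jn,\quad n_0=8Gm,\quad P=m(n_0+Jn).$$

Take $k$ large enough that $M=\lfloor(k-P)/(m+J)\rfloor$ is at least $P+m+J$. Then

$$M(m+J)+P\le k\le M(m+J+1)\le2Mm.\tag{8}$$

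There are $M$ blocks with $m$ rows each. In every block, round 0 presents $n_0$ columns, and each of the rounds $1,\dots,J$ presents $n$ new columns. A column has one point in each row. A complete block thus has $P$ points.

All blocks start *live*. At the end of each round, in each live block, we *mark* one column of that round that contains no resident. If no such column exists, the block stops being live.

**Step 2 (the metric).** Let $\delta_j=\varphi^{j/J}$. Consider two points of the same block, and let $j$ be the later of their rounds. Their distance is $\delta_j$ in either of two cases:

- they lie in the same column;
- they lie in the same row, and neither was marked before round $j$.

Otherwise their distance is $\varphi\delta_j$. Points of different blocks are at distance 10. Each distance is determined by the time its later endpoint arrives.

To check the triangle inequality, take three points of a block whose latest round is $j$. Two sides are at least $\delta_j$, and the third is at least 1. Every side is at most $\varphi\delta_j$, and $\varphi\delta_j\le\delta_j+1$ because $\delta_j\le\varphi$. Triangles involving several blocks are immediate.

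We also need to append centers. Given sets of diameter at most $2r$, add one new point for each set, join it to the members by edges of length $r$, and take shortest-path distances. Existing distances do not change. A point added for a subset of one block is at distance at least 10 from the other blocks.

**Step 3 (old points cannot be released).** We claim that at the end of round $j\ge1$, every row of a block that was live after round $j-1$ has a resident from a round earlier than $j$.

Suppose some row does not. Let $z$ be its marked point from round $j-1$. The column of $z$ has no resident. Residents in other rows are therefore at distance at least $\varphi\delta_{j-1}$ from $z$. Residents in the same row belong to round $j$, so they are at distance $\varphi\delta_j$ from $z$.

Each other block is a union of at most $m+J$ sets of diameter at most $\delta_j$: its previously marked columns, and its rows with those columns removed. Append centers for these sets, use every point of the block of $z$ as a center, and stop. By (8), $r_T^\star(k)\le\delta_j/2$. Since $R_T\ge\varphi\delta_{j-1}$, the ratio is at least $2\varphi\cdot\varphi^{-1/J}$, a contradiction.

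**Step 4 (half the blocks stay live).** Let $D_j$ count the blocks that are not live after round $j$. A block lost in round 0 has at least $n_0$ residents, so $D_0\le k/n_0\le M/(4G)$.

A block lost in round $j\ge1$ has at least $n$ residents from that round. Adding the older residents required by Step 3 gives

$$n(D_j-D_{j-1})+m(M-D_{j-1})\le k.$$

By (8), it follows that $D_j\le(1+4J)D_{j-1}+M/(4JG)$. Therefore

$$D_J\le G\Big(D_0+\frac{M}{4G}\Big)\le\frac M2.$$

**Step 5 (removing the slots).** Every block is a union of $1+Jn$ sets of diameter at most $\varphi$: all of round 0, and the later columns. Put $B=M(1+Jn)+P$. Since $P\le M$ and $Jn>2$, we have $B<Mm/2$.

Present $k-B$ outliers, each at distance 10 from every other point. Then choose an exceptional block, append centers for the sets in all other blocks, and stop. Using the outliers and the points of the exceptional block as their own centers gives $r_T^\star(k)\le\varphi/2$.

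If some outlier is not resident after the last outlier arrives, then $R_T\ge10$. Otherwise, fewer than $Mm/2$ residents lie in the blocks at that moment. By Step 4, some row of a live block has none. Make that block exceptional. The row's marked point from round $J$ is at distance $\varphi\delta_J=\varphi^2$ from every resident of the block, so $R_T\ge\varphi^2$. In both cases the ratio is at least $2\varphi=1+\sqrt5$, a contradiction.

Finally, the map $x\mapsto(d(x,y))_{y\in\mathcal M_T}$ embeds the stream isometrically in $\ell_\infty$. Appendix A turns these vectors into translates. □

## D PROOF OF THEOREM 3

Keep all distinct regimes until there are $k+1$ of them. Before then, $R_t=0$. Afterwards, work in phases. A phase starts with a *base* $\lambda>0$ and a *pool* $C$ of $k+1$ points, consisting of the residents and the current arrival, such that

$$\lambda\text{ is certified, and every point seen so far is within }\varphi\lambda\text{ of }C.\tag{9}$$

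The first base is the closest-pair distance among the first $k+1$ distinct points.

**The procedure.** Compute a farthest-first order of $C$. Set $\delta=\lambda$ and $V=\varnothing$.

*Stage I.* Hold $C(\delta)\cup V$. Add an arrival to $V$ if it is more than $\varphi\lambda$ from all held points, and discard it otherwise. Whenever more than $k$ points are held, including at the start of the phase, raise $\delta$ to the least value below $\varphi\lambda$ for which $|C(\delta)\cup V|\le k$. If there is no such value, enter Stage II.

*Stage II.* Extend $C(\varphi^2\lambda)$ to a maximal $\varphi^2\lambda$-separated subset $Z$ of $C(\varphi^2\lambda)\cup V$, and hold only $Z$. Add an arrival to $Z$ if it is more than $\varphi^2\lambda$ from $Z$, and discard it otherwise. As soon as $|Z|=k+1$, start a new phase with base $\varphi^2\lambda$ and pool $Z$.

The least value in Stage I is well defined because $C(\delta)$ is piecewise constant and right-continuous in $\delta$. The procedure uses only held points and the current arrival, so it is a record policy. Each arrival triggers finitely many phase changes, because the base grows geometrically and must stay certified.

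**Stage I.** The held set is $\delta$-separated for $\delta<\varphi\lambda$. Indeed, $C(\delta)$ is $\delta$-separated, and each point of $V$ was more than $\varphi\lambda$ from everything held at its arrival. We raise $\delta$ only past values at which this set has $k+1$ points. Hence $\delta$ is always certified, and $\varphi\lambda$ is certified on entering Stage II.

Every point seen is within $\varphi\lambda$ of $C\cup V$, and every point of $C$ is within $\delta$ of $C(\delta)$. Thus

$$R_t\le\varphi\lambda+\delta\le\varphi^2\delta.$$

**Stage II.** Every point of $C\cup V$, and every later arrival in the phase, is within $\varphi^2\lambda$ of $Z$. Thus every point seen is within

$$\varphi\lambda+\varphi^2\lambda=\varphi^3\lambda$$

of $Z$. This is $\varphi^2$ times the certified value $\varphi\lambda$. It is also $\varphi$ times the next base. When $|Z|=k+1$, the set $Z$ certifies that base, so (9) holds for the next phase.

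In both stages, (1) gives $R_t\le2\varphi^2r_t^\star(k)=(3+\sqrt5)\,r_t^\star(k)$. □

## E PROOF OF THEOREM 4

Initialize as in Appendix D. Let $P$ denote the currently available points, namely the residents together with the current arrival. A phase starts with a base $\lambda$ such that

$$\lambda\text{ is certified, and every point seen so far is within }\sqrt2\lambda\text{ of }P.\tag{10}$$

Put $\Lambda=(2+\sqrt2)\lambda$.

**The procedure.** Let $O$ be the set of all points seen at the start of the phase, and fix a farthest-first order of $O$. Let $Z$ be a maximal $\Lambda$-separated subset of $P$. Set $V=\varnothing$ and $\delta=\lambda$.

A later arrival $x$ joins $Z$ if $d(x,Z)>\Lambda$. Otherwise it joins $V$ if $d(x,V)>\sqrt2\lambda$. A point remains listed in $V$ even after it is evicted. Define

$$H(\delta)=\begin{cases}Z\cup\{v\in V:d(v,Z)>\delta\},&\delta<\sqrt2\lambda,\\ Z,&\delta\ge\sqrt2\lambda,\end{cases}$$

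$$U(\delta)=\{a\in O(\delta):d(a,H(\delta))>\delta\}.$$

The points of $O(\delta)$ are the anchors.

At the start of the phase and after each arrival, find the least $\delta'\in[\delta,\Lambda)$ with $|H(\delta')|+|U(\delta')|\le k$. If it exists, set $\delta=\delta'$. Then keep $H(\delta)$ and, for each $a\in U(\delta)$, a point of $P$ nearest to $a$. If it does not exist, start a new phase with base $\Lambda$ and the same $P$.

Both sets are piecewise constant and right-continuous in $\delta$, so the least value exists whenever some value works. At most $k$ points are kept.

**Step 1 (the scale is certified).** For $\delta<\Lambda$, the set $H(\delta)$ is $\delta$-separated by construction. So is $U(\delta)\subseteq O(\delta)$, and the two sets are more than $\delta$ apart. Their union is thus a $\delta$-separated set of $|H(\delta)|+|U(\delta)|$ observed points. We pass a value of $\delta$ only when this number exceeds $k$. Hence $\delta$ is always certified, and $\Lambda$ is certified when the phase ends.

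**Step 2 (the required experts are available).** We show that after every update within a phase,

$$H(\delta)\subseteq S_t,\qquad d(a,S_t)\le\max\{\sqrt2\lambda,\delta\}\quad\text{for all }a\in O(\delta).\tag{11}$$

At the start of a phase, these statements hold with $P$ in place of $S_t$, by (10) and $Z\subseteq P$.

During the phase, $Z$ and $\delta$ only grow. The new set $H$ is therefore contained in the previous one together with the current arrival, so it is available. The new anchor set is contained in the previous one, so each anchor has a point of $P$ within $\max\{\sqrt2\lambda,\delta\}$. An anchor in $U(\delta)$ keeps such a point. Every other anchor is within $\delta$ of $H(\delta)$. This proves (11).

**Step 3 (coverage).** A point of $O$ is within $\delta$ of an anchor. By (11), its distance from $S_t$ is at most

$$\delta+\max\{\sqrt2\lambda,\delta\}\le(1+\sqrt2)\delta.$$

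Now consider a point that arrived during the phase. It is within $\Lambda$ of $Z$. If $\delta\ge\sqrt2\lambda$, this suffices, because $\Lambda=(1+\sqrt2)\sqrt2\lambda$.

If $\delta<\sqrt2\lambda$, the point either belongs to $Z$ or is within $\sqrt2\lambda$ of some $v\in V$. That $v$ belongs to $H(\delta)$ or is within $\delta$ of $Z$. The point's distance from $S_t$ is therefore at most $\sqrt2\lambda+\delta\le(1+\sqrt2)\delta$.

By Step 1 and (1), $R_t\le(2+2\sqrt2)\,r_t^\star(k)$.

**Step 4 (the next phase).** When a phase ends, $Z\subseteq P$. Points that arrived during the phase are within $\Lambda$ of $Z$. By (10) and the initial maximality of $Z$, points of $O$ are within

$$\sqrt2\lambda+\Lambda=\sqrt2\,\Lambda$$

of $Z$. Together with Step 1, this is (10) for the new base $\Lambda$. Since bases grow geometrically and remain certified, each arrival causes only finitely many phase changes. □
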